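\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\KB}{\mathit{KB}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\Learn}{\mathsf{Learn}}
\newcommand{\Test}{\mathtt{TEST}}
\newcommand{\Explore}{\mathtt{EXPLORE}}
\newcommand{\Generate}{\mathtt{GENERATE}}

\title{Query-driven PAC-Learning as Ordinary Proof Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Juba's theorem that an oblivious backward search can
learn, from partial examples, the premises it needs to prove a query. We show
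that the learner performs exactly the original search on one fixed knowledge
base, and that adding valid premises to this base does not change the run.
Completeness and the time bound are then immediate, and a union bound gives
soundness.
\end{abstract}

\section{Introduction}

A reasoning system that lacks some of the premises it needs may try to obtain
them from data. Such premises can only be expected to hold most of the time,
and the PAC-Semantics of \citet{valiant00} describes what conclusions drawn
from them are worth. Following \citet{kr97}, \citet{juba13} showed how to
answer queries in this semantics without ever writing the premises down. Later,
\citet[Theorem~20]{juba19} showed how to exhibit them: run a backward proof
search, and accept as a premise every subgoal that the examples do not refute.
If the search is \emph{oblivious}, this finds a proof whenever some unknown set
$H$ of valid premises would yield one, and the premises it uses are probably
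approximately valid.

The difficulty in the analysis is that the knowledge base changes during the
search. Juba compares the learner with a search that is given $H$ in advance.
These two runs generally take different steps, because the learner also accepts
formulas outside $H$. His argument therefore compares their successful vertices
iteration by iteration, shows that the learner succeeds by the time the other
run does, and separately rules out that it gives up earlier.

In this work, we replace that comparison by an identity. Let $K_0$ consist of
the given knowledge base and the unrefuted subgoals of the search
\emph{without} learning. Then
\[
\text{the learner's run}\;=\;\text{the ordinary search on }K_0\cup H
\]
for \emph{every} finite set $H$ of unrefuted hypotheses. Taking $H$ to be the
unknown premises gives completeness. Taking $H=\emptyset$ gives the running
time, and saves a factor of the proof length in the original bound. We never
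have to follow two runs after they part. We use the conventions of the original
proof and state them explicitly. In particular, we show that the concealment
assumption must be read as that proof reads it, and we give the correct sample
bound for the other reading.

Our argument has close relatives. For one particular resolution algorithm,
\citet{juba19} already reasons about the set of all clauses consistent with the
sample, and \citet[Theorem~17]{gj26} do the same for lifted resolution. Both
then appeal to the analysis of that particular algorithm. Our contribution is
to show that such a reduction is exact for every oblivious search. In doing so
we reuse one idea from Juba's general proof, that of replaying the search on
the learner's current knowledge base. Forming $K_0$ is the elimination
algorithm of \citet{valiant84}. The statistical step is the same as Juba's: it
is Occam's razor \citep{behw87}, with the discount for concealment due to
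\citet{michael10}. Everything we use is proved below.

\section{Problem formulation}

We recall the setting of \citet{juba19}, first the examples and then the search
algorithms.

\subsection{Partial examples and proofs in PAC-Semantics}

Formulas are built from $N$ ground atoms by negation and threshold connectives
$[\sum_i c_i\psi_i\geq b]$, which include AND and OR. A \emph{scene} $x$
assigns truth values to the atoms and is drawn from a distribution $D$. A
formula is \emph{$(1-\epsilon)$-valid} if it is true in $x$ with probability at
least $1-\epsilon$, and \emph{perfectly valid} if this holds with $\epsilon=0$.
A \emph{masking process} $M$ is a random function that replaces some values of
$x$ by $*$, possibly depending on $x$. The result $\rho$ is an \emph{obscured
scene}. Our examples are independent obscured scenes.

An atom is \emph{witnessed} in $\rho$ if it is not masked, and a negation is
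witnessed when its argument is. A threshold formula is witnessed true
(respectively false) if its inequality holds (fails) whatever values in
$\{0,1\}$ are given to its unwitnessed arguments. Witnessed values are
computable in linear time, and by induction they agree with the values in $x$.
We say that $\rho$ \emph{refutes} a formula that it witnesses false. A
conjunction is refuted exactly when one of its conjuncts is.

\begin{definition}[Concealment]
$M$ is at most \emph{$(1-\eta)$-concealing} for a class of formulas if each
$\psi$ in the class, given that it is false in $x$, is witnessed with
probability at least $\eta$. Equivalently,
\begin{equation}\label{eq:conceal}
\Pr[\rho\text{ refutes }\psi]\;\geq\;\eta\,\Pr[\psi\text{ is false in }x].
\end{equation}
\end{definition}

Let $\calP$ be a set of proofs in a sound logic. It may restrict which formulas
can serve as hypotheses. An algorithm solves the \emph{search problem for
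$\calP$} if, given a query $\varphi$ and a knowledge base $K$, it returns a
proof in $\calP$ of $\varphi$ from $K$ whenever one exists, and returns
``Fail'' whenever $K\not\models\varphi$. We write $|\cdot|$ for size in bits,
and assume $|K\cup K'|\leq|K|+|K'|$.

\subsection{Oblivious backward search}

A backward search grows a graph $G$ from a root labeled $\varphi$. Its
\emph{query vertices} are labeled by formulas, the subgoals, and its
\emph{threshold vertices} record which combinations of subgoals suffice for an
inference. Success propagates toward the root from the vertices labeled by
axioms or by members of $K$. The only fact we need about this rule is that
whether a vertex of $G$ is \emph{successful from $K$} depends on $K$ only
through which labels of $G$ belong to $K$.

The search is specified by three deterministic subroutines.
$\Test(G,\varphi,K)$ returns a proof of $\varphi$ from $K$ or, if the root is
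not successful, FAIL. $\Explore(G,\varphi,K)$ returns a vertex marked
unexplored, or FAIL. $\Generate(G,v)$ adds an edge out of $v$, possibly to a
new vertex, or reports that $v$ is fully explored. Fix $\varphi$. We write
$\Search(K)$ for the run of Algorithm~\ref{alg} on the knowledge base $K$ with
the two starred lines omitted.

\begin{algorithm}[t]
\caption{Backward search ($\Search$), with learning in the starred lines
($\Learn$)}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} query $\varphi$, knowledge base $K$, and examples for the
starred lines
\STATE $(\star)$ if $\varphi$ is plausible, add it to $K$
\STATE if $\varphi\in K$, \textbf{return} the trivial proof
\STATE $G\gets$ one vertex, labeled $\varphi$ and marked unexplored
\WHILE{$\Test(G,\varphi,K)=$ FAIL}
  \STATE $v\gets\Explore(G,\varphi,K)$; if this is FAIL, \textbf{return}
  ``Fail''
  \STATE extend $G$ by $\Generate(G,v)$, or unmark $v$ if it is fully explored
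  \IF{a new vertex $u$ was created}
    \STATE $(\star)$ if $u$ is labeled by a plausible formula, add that formula
    to $K$
    \STATE mark $u$ unexplored unless it is labeled by a member of $K$
  \ENDIF
\ENDWHILE
\STATE \textbf{return} $\Test(G,\varphi,K)$
\end{algorithmic}
\end{algorithm}

\begin{definition}[Oblivious search]
The search is \emph{oblivious} if the following hold for all $K\subseteq K'$.
\begin{enumerate}
\item[(O1)] $\Test(G,\varphi,K)=\Test(G,\varphi,K')$ if no label of $G$ lies in
$K'\setminus K$.
\item[(O2)] The only difference between $\Search(K')$ and $\Search(K)$ is that
the former skips the exploration of vertices that are successful from $K'$ in
the current graph.
\end{enumerate}
\end{definition}

Thus $\Search(K')$ creates only labels that $\Search(K)$ creates. Also, by (O2)
with $K'=K$, $\Search(K)$ never explores a vertex that is already successful
from $K$.

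\section{Query-driven learning as ordinary search}

Call a formula \emph{plausible} if no example refutes it, except that the query
is never plausible if $\calP$ forbids it as a hypothesis. Let $\Learn$ be the
run of Algorithm~\ref{alg}, starred lines included, on the given knowledge base
$\KB$. This is Juba's learning algorithm.\footnote{As printed, his Algorithm~2
does not test the root against the examples. That test is needed when
$\varphi\in H$: consider chaining with $\KB=\emptyset$ and a perfectly valid
atom at the root. For $\varphi\notin H$, our proof covers the printed algorithm
as well, by declaring $\varphi$ implausible. (If $\varphi\in\KB$, its first call
to $\Test$ returns a proof.)}

The original proof relies on three conventions, which we adopt.
\begin{itemize}
\item Any proof that the search returns belongs to $\calP$.
\item A step common to $\Search(K)$ and $\Search(K')$, for $K\subseteq K'$,
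costs no more on the smaller base. This is what allows a run to be charged
according to its final knowledge base.
\item Concealment for the hypotheses of a proof refers to them jointly.
Precisely, \eqref{eq:conceal} holds for the conjunction $h_\Pi$ of the
hypotheses outside $\KB$ of each proof $\Pi\in\calP$ of $\varphi$.
Section~\ref{sec:single} shows that the theorem is false if this is assumed
only of single hypotheses.
\end{itemize}

\begin{theorem}[\citealp{juba19}]\label{thm:main}
Suppose that the proofs in $\calP$ of queries of length $\ell$ have encodings
of at most $B(\ell)$ bits, and that $M$ is at most $(1-\eta(\ell))$-concealing
for their hypotheses under $D$. Suppose that an oblivious backward search
solves the search problem for $\calP$ in time $T(N,|\varphi|,|K|)$, monotone in
$|K|$. Given $\varphi$, $\KB$ and $\epsilon,\delta\in(0,1)$, put
$B=B(|\varphi|)$, $\eta=\eta(|\varphi|)$,
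\[
m=\left\lceil\frac{B+1+\ln(1/\delta)}{\epsilon\eta}\right\rceil,
\qquad C=|\KB|+T(N,|\varphi|,|\KB|).
\]
Then $\Learn$ with $m$ examples runs in time $O(m\,T(N,|\varphi|,C))$, and with
probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] if $[\KB\Rightarrow\varphi]$ is not $(1-\epsilon)$-valid, it returns
``Fail'';
\item[(ii)] if $\varphi$ has a proof in $\calP$ from $\KB\cup H$ for a set $H$
of perfectly valid formulas, it returns a proof of $\varphi$ from $\KB\cup H'$
for a set $H'$ whose conjunction is $(1-\epsilon)$-valid.
\end{enumerate}
\end{theorem}

The time bound originally stated is $O(B\,m\,T(N,|\varphi|,C))$. For the proof,
let $L$ consist of $\varphi$ and the other formulas that $\Search(\KB)$ creates
as labels, and let
\[
K_0=\KB\cup\{h\in L: h\text{ is plausible}\}.
\]

\begin{lemma}\label{lem:same}
For every finite set $H$ of plausible formulas, $\Learn$ takes the same steps
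and returns the same answer as $\Search(K_0\cup H)$.
\end{lemma}

\begin{proof}
First, \emph{for $K\subseteq K'$, the runs $\Search(K)$ and $\Search(K')$ agree
until a label in $K'\setminus K$ appears.} Indeed, until then $\Test$ answers
alike by (O1), and (O2) skips nothing, since a vertex successful from $K'$ is
successful from $K$ and so is not explored by $\Search(K)$.

Now let $K'=K_0\cup H$. The labels in $\Search(K')$ lie in $L$, so they belong
to $K'$ exactly when they are in $\KB$ or plausible. Hence $\Learn$ and
$\Search(K')$ treat the root alike, and give the same mark to any vertex that
both create. Suppose they have agreed up to a graph $G$. The learner's current
base $K$ consists of $\KB$ and the plausible labels of $G$, so $K\subseteq K'$
and no label in $K'\setminus K$ has appeared. Therefore $\Search(K)$ also
reaches $G$, and its subroutine calls there get the same answers as those of
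$\Search(K')$. These calls are the learner's next calls, so the agreement
continues.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Time.} $\Search(\KB)$ writes down $L$, so $|L|\leq T(N,|\varphi|,|\KB|)$
and $|K_0|\leq C$. By the lemma with $H=\emptyset$, the learner spends at most
$T(N,|\varphi|,C)$ on the search, plus $O(m|L|)$ on testing labels.

\emph{Completeness.} In case (ii), keep only the members of $H$ that the proof
uses. With probability~$1$ they are all plausible. Then $\Learn$ is
$\Search(K_0\cup H)$, which returns a proof because $K_0\cup H$ contains
$\KB\cup H$.

\emph{Soundness.} Call a proof $\Pi\in\calP$ of $\varphi$ \emph{bad} if $h_\Pi$
is not $(1-\epsilon)$-valid. By \eqref{eq:conceal}, each example then refutes a
conjunct of $h_\Pi$ with probability at least $\epsilon\eta$, and if any example
does, $\Pi$ cannot be returned. There are fewer than $2^{B+1}$ proofs, so a bad
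one is returned with probability at most
$2^{B+1}e^{-\epsilon\eta m}\leq\delta$. With completeness this gives (ii). It
also gives (i): since $h_\Pi\models[\KB\Rightarrow\varphi]$, in that case every
proof is bad.
\end{proof}

We remark that the lemma also gives a second implementation of the learner: run
$\Search(\KB)$, test its labels to form $K_0$, and run $\Search(K_0)$. The output
is identical. Since the knowledge base never changes during a search, this
implementation meets the time bound even without the convention on costs.

\subsection{The skeptical variant}

\citet{juba19} also sketches a learner that accepts a formula only if every
example witnesses it \emph{true}. Lemma~\ref{lem:same} does not depend on the
test that defines plausibility, so it applies unchanged. Completeness follows
for any $H$ that is witnessed true with probability~$1$. For a bad proof $\Pi$,
each underlying scene falsifies some conjunct of $h_\Pi$ with probability more
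than $\epsilon$, and that conjunct is then not witnessed true. So for such $H$,
Theorem~\ref{thm:main} holds with $\eta$ replaced by $1$ and no assumption on
concealment.

\subsection{Concealment for single hypotheses}\label{sec:single}

The wording of the original theorem can be read as assuming
\eqref{eq:conceal} only for single hypotheses. Its proof applies
\eqref{eq:conceal} to their conjunction, and the resolution theorems of
\citet{juba19} and \citet{gj26} assume it for conjunctions explicitly. The
distinction matters. Like the lower bound of \citet[Corollary~12]{gj26}, our
example rests on the chance of seeing no counterexample.

\begin{example}\label{ex:single}
Let $k\geq2$, $\epsilon\leq1/4$ and $\eta\leq1/2$. Take $\KB=\emptyset$ and
$\varphi=a_1\wedge\dots\wedge a_k$. Let $\calP$ allow only atoms as hypotheses
and derive a conjunction from its atoms, so $B=O(k\log k)$. The search that
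lists the conjuncts and then visits those missing from its base is oblivious.

Put $p=2\epsilon/k$ and $q=2\eta p$. Let $D$ give weight $p$ to each scene with
exactly one false atom, weight $q$ to the all-false scene, and the remaining
weight to the all-true scene. Let $M$ reveal the all-false scene and mask every
other scene entirely. Each atom satisfies \eqref{eq:conceal}, since
$q/(p+q)=2\eta/(1+2\eta)\geq\eta$. The query is false with probability more
than $2\epsilon$, so we are in case (i). Yet with probability
$(1-q)^m\geq e^{-2qm}$ every example is blank, and the learner proves
$\varphi$. Conclusion (i) therefore requires
\[
m\;\geq\;\frac{k\ln(1/\delta)}{8\epsilon\eta}.
\]
For $\delta=2^{-B}$, this exceeds the sample size of Theorem~\ref{thm:main} by
the unbounded factor $\Omega(k)$.
\end{example}

When encodings of proofs spell out their hypotheses, this factor $k$ on
$\ln(1/\delta)$ is the only loss. We use the familiar union bound weighted by
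description length \citep[see][]{langford05}.

\begin{proposition}\label{prop:single}
Suppose that each proof of $\varphi$ in $\calP$ has at most $k$ hypotheses
outside $\KB$, of total length at most $B$, and that \eqref{eq:conceal} is
assumed only for each such hypothesis separately. Then Theorem~\ref{thm:main}
holds with $m=\lceil(2B+k\ln(1/\delta))/(\epsilon\eta)\rceil$.
\end{proposition}

\begin{proof}
Only soundness used concealment. Let $r(h)$ be the probability that a
hypothesis $h$ is false. If $\eta m\,r(h)>2|h|+\ln(1/\delta)$, then $h$ is
plausible with probability at most $e^{-\eta m\,r(h)}<\delta e^{-2|h|}$. Since
$\sum_{n\geq1}2^ne^{-2n}<1$, with probability at least $1-\delta$ no such $h$
is plausible. In that event, for any returned proof $\Pi$, summing over the
conjuncts of $h_\Pi$ gives
\[
\Pr[h_\Pi\text{ is false}]\;\leq\;\sum_h r(h)\;\leq\;
\frac{2B+k\ln(1/\delta)}{\eta m}\;\leq\;\epsilon.\qedhere
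\]
\end{proof}

As we may take $k\leq B$, for such encodings the original sample bound holds
under either reading when $\delta$ is constant.

\section{Directions for future work}

Lemma~\ref{lem:same} uses only two consequences of obliviousness: a formula has
no effect before it appears as a subgoal, and extra knowledge creates no new
subgoals. Searches that consult the knowledge base by subsumption or
unification lack the first property. It would be useful to have a version of
the lemma that covers them, and so treats the resolution algorithms of
\citet{juba19} and \citet{gj26} together with the oblivious ones.

A second question, raised by \citet{juba19}, concerns premises that may fail on
a few examples. Our reduction depends on judging each formula alone. With an
error budget shared among the premises, whether one is acceptable depends on
the others, and we do not know a fixed knowledge base that could play the role
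of $K_0$.

\end{document}
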